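\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent\textbf{Keywords:}\enspace#1}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{The Crowdfunding Game with Divisible Pledges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the crowdfunding game of Arieli, Koren and Smorodinsky, backers decide whether to pledge, and in the symmetric equilibrium even a large crowd errs with probability bounded away from zero. We ask what happens when backers decide \emph{how much} to pledge. There are $n$ risk-neutral backers with unit budgets and finitely many inconclusive signals. With $M$ equally spaced positive pledge sizes, the smallest equilibrium error in a large crowd, over all goals, is of order $1/M$. With continuous pledges we smooth the goal by a vanishing Gaussian noise of size at least $e^{-o(\sqrt n)}$. For a goal $c\sqrt n$ below the crowd's total budget we bound the limiting correctness of all equilibria, and we attain the bound after moving the goal by $o(1)$. As $c$ grows from zero to infinity, the bound falls from full information aggregation to the value known for indivisible pledges.
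\keywords{Crowdfunding, Information aggregation, Pivotal players}
\end{abstract}

\section{Introduction}

An all-or-nothing campaign refunds its backers when it misses its goal. This protects a pessimistic backer, who pays only if enough others support the product. Arieli, Koren and Smorodinsky \cite{AKS17} show that this social insurance limits the wisdom of the crowd. Pessimists keep joining until a successful campaign is just good enough news to offset one bad signal. With binary signals of accuracy $p$, the symmetric equilibrium of a large campaign decides correctly with limiting probability at most $\frac{3p-1}{2p}$.

In that game the only way to express doubt is to give up one's entire stake. In equity and loan campaigns a doubtful backer can instead invest a little less. Can such a crowd aggregate its information, and for which goals?

At first sight nothing changes. A risk-neutral backer who cannot affect the outcome invests everything or nothing, unless she is indifferent. However, withholding a small amount has a small cost, so even a small chance of stopping a bad product can justify it. If pessimists withhold $\eta$ each, the total fluctuates by about $\eta\sqrt n$. Each pessimist is then pivotal with probability of order at most $1/\sqrt n$, at a cost of order $\eta$. The two are comparable when the crowd withholds about $\sqrt n$ in total. We turn this comparison into a sharp bound.

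\subsection{Toy model and motivating example}

Five players consider a product whose net value per unit is $1$ or $-1$ with equal probabilities. Signals are correct with probability $3/4$. First let pledges be $0$ or $1$ and let the goal be $3$. If everybody followed her signal, the campaign would implement majority rule. But a player with a low signal would then earn $42/1024$ by pledging, so this is not an equilibrium.

Now allow a pledge of $1/2$ and raise the goal to $4$. Let high types pledge $1$ and low types pledge $1/2$, which again implements majority rule. From the pledges $0,\frac12,1$ a low type earns $0,\frac{75}{1024},\frac{42}{1024}$, and a high type earns $0,\frac{277}{1024},\frac{662}{1024}$. This profile is an equilibrium. The pessimist votes against the product and still keeps half of her insured stake.

\subsection{Main findings}

We measure a campaign by its \emph{correctness}, the probability that it funds a good product or rejects a bad one. Our theorems hold for any finite set of inconclusive signals.

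The first two results concern continuous pledges. The goal is smoothed by a vanishing Gaussian noise whose standard deviation is at least $e^{-o(\sqrt n)}$. Any negative power of $n$ qualifies.
\begin{itemize}
\item Let the goal be $n-(c+o(1))\sqrt n$ with $c>0$. With binary signals of accuracy $p$, all equilibria, including mixed and asymmetric ones, have limiting correctness at most $1-Y_c/2$, where
\[
Y_c+\frac1c\sqrt{\frac p{1-p}}\;\phi\bigl(\Phi^{-1}(Y_c)\bigr)=\frac{1-p}p .
\]
Here $\phi$ and $\Phi$ are the standard normal density and distribution function. For $c=\infty$ the bound is $\frac{3p-1}{2p}$.
\item For finite $c$ the bound is attained by a pure symmetric equilibrium, after the goal is moved by $o(1)$. Up to this adjustment, a goal $B\le n-1$ permits full aggregation if and only if $n-B=o(\sqrt n)$.
\end{itemize}
The third result involves no noise.
\begin{itemize}
\item If pledges are multiples of $1/M$, every equilibrium errs with probability $\Omega(1/M)$, whatever the goal and the population. In a large population, a symmetric equilibrium with a suitable goal errs with probability $O(1/M)$.
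\end{itemize}

\subsection{Related Literature}

The closest work is \cite{AKS17}, whose game is our case $M=1$ with binary signals. Its authors treat general priors and prices in \cite{AKS18} and develop the analysis further in \cite{AKS24}. Throughout, the decision to contribute is binary. Brown and Davies \cite{BD20} study the same insurance effect, which they call the loser's blessing, among investors who contribute or abstain.

Ellman and Hurkens \cite{EH25} obtain the first best asymptotically when information is costless and the entrepreneur sets both the threshold and the rate of return. As in our Theorem \ref{thm:menu}(b), a vanishing fraction of their crowd supplies the information. We keep the price fixed at the product's ex-ante value. \AA stebro et al.\ \cite{AFLV24} let investors choose how much to invest, but those investors arrive sequentially and can signal to their successors. Our players move simultaneously.

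Austen-Smith and Banks \cite{AB96} observe that sincere voting need not be an equilibrium, and McLennan \cite{M98} shows that common-interest elections nevertheless have efficient equilibria. Our positive results are likewise about the best equilibrium. McLennan's argument does not apply, because payoffs depend on individual stakes.

We borrow three ideas. Smoothing a threshold on a sum of actions goes back to Nash \cite{N53}. The principle that average influence among $n$ independent players is $O(1/\sqrt n)$ appears, for example, in Al-Najjar and Smorodinsky \cite{AS00}; the Gaussian form we use is familiar from the analysis of Boolean functions \cite{OD14}. Finally, Lemma \ref{lem:entropy} is the entropy argument of Impagliazzo, Moore and Russell \cite{IMR}.

Section \ref{sec:model} defines the game. Section \ref{sec:asym} treats continuous pledges and Section \ref{sec:finite} treats finitely many pledge sizes. Section \ref{sec:conc} discusses the scope of the results. Proofs not given in the text are in Appendix \ref{sec:proofs}.

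\section{The Game with Divisible Pledges}\label{sec:model}

The state $\omega\in\{H,L\}$ is uniformly distributed. Given $\omega$, each of $n$ players independently receives a signal $s_i$ from a finite set $S$, $|S|\ge2$, with probabilities $P_\omega(s)>0$. We assume that the likelihood ratios $\rho_s=P_H(s)/P_L(s)$ are distinct. Let $\ell$ be the signal with the smallest ratio, and put
\[
\rho=\rho_\ell<1,\qquad \bar\rho=\max_s\rho_s>1,\qquad \pi=P_L(\ell).
\]
For binary signals of accuracy $p$ we have $\rho=\frac{1-p}p$ and $\pi=p$.

The players simultaneously choose pledges $a_i\in A\subseteq[0,1]$. The product is supplied if $\sum_i a_i+\varepsilon Z\ge B$, where $B$ is the goal and $Z$ is an independent standard normal variable. If it is supplied, player $i$ receives $a_i$ in state $H$ and $-a_i$ in state $L$. Otherwise she receives zero. We study two versions:
\begin{itemize}
\item $\Gamma_\varepsilon(B,n)$, in which $A=[0,1]$ and $0<\varepsilon\le1$;
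\item $\Gamma^M(B,n)$, in which $A=\{0,\frac1M,\dots,1\}$ and $\varepsilon=0$.
\end{itemize}
The \emph{slack} of a campaign is $\Delta=n-B$. We write $P_\omega$ and $E_\omega$ for probability and expectation given $\omega$. The letter $C$ denotes positive constants that depend only on the signal distributions.

\subsection{Equilibrium}

A strategy assigns to each signal, or \emph{type}, a distribution over $A$.

\begin{definition}
Given a strategy profile, $X$ and $Y$ are the probabilities of supply in states $H$ and $L$, and $x_i(a)$ and $y_i(a)$ are these probabilities when player $i$ pledges $a$. The \emph{correctness} of the profile is $\theta=\frac12(1+X-Y)$.
\end{definition}

The functions $x_i$ and $y_i$ are nondecreasing. In $\Gamma_\varepsilon$ they are also positive and smooth. Up to the factor $1/(1+\rho_s)$, the expected payoff of type $s$ is
\begin{equation}\label{eq:U}
U_{i,s}(a)=a\bigl(\rho_sx_i(a)-y_i(a)\bigr)=U_{i,\ell}(a)+(\rho_s-\rho)\,a\,x_i(a).
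\end{equation}
A profile is an \emph{equilibrium} if the pledge of every type of every player almost surely maximizes \eqref{eq:U}. The first lemma says that a player withholds money only if she is sufficiently likely to stop a bad product by doing so.

\begin{lemma}\label{lem:ic}
If $a$ is optimal for some type of player $i$ and $a<a'\in A$, then
\[
(a'-a)\bigl(\rho x_i(a')-y_i(a')\bigr)\le y_i(a')-y_i(a).
\]
\end{lemma}
\begin{proof}
Let $s$ be that type and $G=\rho_sx_i-y_i$. Then
\[
a'G(a')\le aG(a)\le aG(a')+a\bigl(y_i(a')-y_i(a)\bigr).
\]
Now use $\rho\le\rho_s$ and $a\le1$.\qed
\end{proof}

\begin{lemma}\label{lem:mono}
In an equilibrium of $\Gamma_\varepsilon(B,n)$, if $\rho_s<\rho_{s'}$, then no optimal pledge of a player's type $s$ exceeds an optimal pledge of her type $s'$. Moreover, $E_La_i\ge a_0$ for all $i$, where $a_0>0$ depends only on the signal distributions.
\end{lemma}
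\begin{proof}
Let $a$ and $a'$ be optimal for $s$ and $s'$. Adding the two optimality conditions gives $a'x_i(a')\ge ax_i(a)$. As $ax_i(a)$ is strictly increasing, $a'\ge a$.

Hence each pledge is stochastically larger in state $H$, and $y_i(1)\le x_i(1)$. If $a$ is optimal for the type with ratio $\bar\rho$, comparison with the pledge $1$ gives $a\bar\rho x_i(1)\ge(\bar\rho-1)x_i(1)$. This type therefore pledges at least $1-1/\bar\rho$.\qed
\end{proof}

\section{Asymptotic Analysis}\label{sec:asym}

\subsection{Asymptotic Correctness}

Let $I(y)=\phi(\Phi^{-1}(y))$, a concave function with $I(0)=I(1)=0$. For $0<c<\infty$ define $\tau$ and $Y_c$ by
\begin{equation}\label{eq:Yc}
\tau=c\sqrt{\frac{1-\pi}\pi},\qquad Y_c+\frac{I(Y_c)}\tau=\rho .
\end{equation}
The function $y+I(y)/\tau$ is concave and equals $0$ at $0$ and $1$ at $1$. Thus $Y_c\in(0,\rho)$ is unique, and
\begin{equation}\label{eq:level}
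y+I(y)/\tau\ge\rho\iff y\ge Y_c .
\end{equation}
As $c$ grows, $Y_c$ increases from $Y_0:=0$ to $Y_\infty:=\rho$.

\begin{theorem}\label{thm:upper}
Suppose that $\log(1/\varepsilon_n)=o(\sqrt n)$ and $(n-B_n)/\sqrt n\to c\in(0,\infty]$. Every sequence of equilibria of $\Gamma_{\varepsilon_n}(B_n,n)$ satisfies
\[
\limsup_{n\to\infty}\theta\le1-\frac{Y_c}2 .
\]
\end{theorem}

\begin{theorem}\label{thm:attain}
Suppose that $\varepsilon_n\to0$, $B_n\le n-1$ and $(n-B_n)/\sqrt n\to c\in[0,\infty)$. There are goals $B_n'=B_n+o(1)$ and, for large $n$, pure symmetric equilibria of $\Gamma_{\varepsilon_n}(B'_n,n)$ with $X\to1$ and $Y\to Y_c$, so that $\theta\to1-Y_c/2$. In these equilibria type $\ell$ pledges $1-o(1)$ and all other types pledge $1$.
\end{theorem}

Since $Y_c>0$ for $c>0$, applying Theorem \ref{thm:upper} along subsequences gives the following characterization.

\begin{corollary}
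Suppose that $\varepsilon_n\to0$, $\log(1/\varepsilon_n)=o(\sqrt n)$ and $B_n\le n-1$. There exist goals $B_n+o(1)$ and equilibria with $\theta\to1$ if and only if $n-B_n=o(\sqrt n)$.
\end{corollary}

The limit depends on the signal distributions only through the worst signal. For binary signals with $p=3/4$, equation \eqref{eq:Yc} gives these values.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
limiting correctness & $1$ & $.99$ & $.95$ & $.90$ & $.85$ & $5/6$\\\hline
$c$ (rounded) & $0$ & $0.27$ & $1.30$ & $3.64$ & $18.1$ & $\infty$\\\hline
\end{tabular}
\end{center}

Theorem \ref{thm:upper} rests on two lemmas. The first shows that if the total pledge fluctuates widely, then the constraint $Y\ge\rho X$ behind the bound of \cite{AKS17} approximately holds.

\begin{lemma}\label{lem:var}
In an equilibrium of $\Gamma_\varepsilon(B,n)$ with $V:=\sum_i\Var_L(a_i)>0$, we have $\rho X-Y\le C/\sqrt V$.
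\end{lemma}

The second shows that when this constraint fails, almost all players pledge their entire budget unless they receive the worst signal.

\begin{lemma}\label{lem:cap}
For all $g_0>0$ and $\delta\in(0,\frac12)$ there is a number $N(g_0,\delta)$ with the following property. In any equilibrium of any $\Gamma_\varepsilon(B,n)$ with $\rho X-Y\ge g_0$, all but at most $N(g_0,\delta)(1+\log\frac1\varepsilon)$ players satisfy
\begin{equation}\label{eq:cap}
\Pr(a_i<1\mid s_i=s)\le\delta\ \text{ for all }s\ne\ell,\qquad y_i(1)\le Y+\delta .
\end{equation}
\end{lemma}

\subsubsection*{Proof Outline of Theorem \ref{thm:upper}}
An equilibrium that beats the bound has $\rho X-Y$ bounded away from zero. By the two lemmas, the slack is then absorbed by players of type $\ell$. Lemma \ref{lem:ic} converts the money they withhold into a lower bound on the total influence of the players' signals. The central limit theorem bounds this influence from above. The comparison gives $\tau(\rho X-Y)\le I(Y)$ in the limit, and we show that $X\to1$.

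\subsubsection*{Proof Outline of Theorem \ref{thm:attain}}
We fix the pledge $\alpha$ of type $\ell$ and then choose the goal. Her payoff has the form $a\,g(w+a-\alpha)$, where the goal determines $w$. When the noise is small, $g$ resembles a staircase, so first-order conditions do not suffice. We take $w$ to be a global maximizer of $e^{w/\alpha}g(w)$. The inequality $ue^{1-u}\le1$ then excludes all her deviations at once.

\subsection{Market Penetration}

The market penetration index $R$ of \cite{AKS17} extends to our game as the expected amount collected per player. In the equilibria of Theorem \ref{thm:attain} all pledges tend to $1$, so $R\to\frac12(1+Y_c)$ and $\theta+R\to\frac32$. The slack thus trades correctness for penetration one for one. With binary signals, the values $\frac{3p-1}{2p}$ and $\frac1{2p}$ of \cite{AKS17} form the endpoint $c\to\infty$ of this trade-off.

\section{Finite number of pledge sizes}\label{sec:finite}

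We now remove the noise and ask how finely pledges must be divisible.

\begin{theorem}\label{thm:menu}
There are positive constants $C_1,C_2,M_0$, depending only on the signal distributions, such that:
\begin{itemize}
\item[(a)] For all $M$, $n$ and $B$, every equilibrium of $\Gamma^M(B,n)$ has $1-\theta\ge C_1/M$.
\item[(b)] For every $M\ge M_0$ and all sufficiently large $n$, there are a goal $B$ and a symmetric equilibrium of $\Gamma^M(B,n)$ with $1-\theta\le C_2/M$.
\end{itemize}
\end{theorem}

So the gain from divisibility does not depend on smoothing. The restriction on the goal in Theorem \ref{thm:upper} does depend on it. With an exact goal and a very fine grid, players can be held below their budgets because one more unit would tip the outcome.

\begin{proposition}\label{prop:exact}
Let signals be binary with accuracy $p$, and let $\alpha\in(\frac{2p-1}p,1)$ be rational. For every large odd $n$ there are $M$ and $B\in[\alpha n-1,\alpha n]$ such that some equilibrium of $\Gamma^M(B,n)$ supplies the product exactly when most signals are high.
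\end{proposition}

By Theorem \ref{thm:upper}, such goals yield limiting correctness at most $\frac{3p-1}{2p}$ when pledges are continuous and the noise is, say, $n^{-100}$.

\section{Concluding remarks}\label{sec:conc}

Social insurance is compatible with full information aggregation, provided that pledges are finely divisible and the goal is suitably chosen. In the smoothed game the goal must leave a slack of $o(\sqrt n)$, so no fixed fraction of the total budget below one will do.

Our positive results assert that good equilibria exist. We do not claim that all equilibria are good. The constructions also use exact knowledge of the crowd's total budget. We leave open whether Theorem \ref{thm:upper} holds for arbitrarily small positive noise, and what replaces $\sqrt n$ when signals have no atoms.

\appendix
\section{Proofs}\label{sec:proofs}

Throughout, $\mathcal E$ is the event that the product is supplied. Given $s_i$, the law of $a_i$ does not depend on the state, and every signal has positive probability in both states. Hence, for every nonnegative function $\psi$,
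\begin{equation}\label{eq:compare}
E[\psi(a_i)\mid s_i=s]\le C\,E_\omega\psi(a_i)\qquad\text{for all }s\text{ and }\omega .
\end{equation}
In particular $E_H\psi(a_i)\le CE_L\psi(a_i)$ and $\Var_H(a_i)\le C\Var_L(a_i)$.

\subsection{Proof of Lemma \ref{lem:var}}

We may assume $V\ge2$. Let $1-d$ be the smallest point in the support of any player's pledge, and let $i$ be a player who attains it. Then $d>0$, and by continuity $1-d$ is optimal for one of her types.

We use the Berry--Esseen theorem \cite[XVI.5]{F71}. For independent centered variables $\xi_j$ with total variance $v$, the distribution function of $\sum_j\xi_j/\sqrt v$ is uniformly within $Cv^{-3/2}\sum_jE|\xi_j|^3$ of $\Phi$. For the centered pledges of the players $j\ne i$ in state $L$, we have $|\xi_j|\le d$ and $v\ge V/2$. Their sum therefore falls in any interval of length $d$ with probability at most $Cd/\sqrt V$. Conditioning on $Z$ gives
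\[
y_i(1)-y_i(1-d)\le Cd/\sqrt V .
\]
By Lemma \ref{lem:ic}, $\rho x_i(1)-y_i(1)\le C/\sqrt V$. Add these two inequalities and use $X\le x_i(1)$, $Y\ge y_i(1-d)$ and $d\le 1$.\qed

\subsection{Proof of Lemma \ref{lem:cap}}

\begin{lemma}\label{lem:entropy}
Let $\xi_1,\dots,\xi_n$ be independent, and let $\psi$ be a function of them with values in $(0,b]$, where $b\ge1$. If $m=E\psi$, then
\[
\sum_i\bigl(E\,|E[\psi\mid\xi_i]-m|\bigr)^2\le2(1+m)^2(1+\log b).
\]
\end{lemma}
\begin{proof}
Let $P$ be the joint law of the $\xi_i$ and let $Q$ have density $\psi/m$ with respect to $P$. The marginal $Q_i$ has density $E[\psi\mid\xi_i]/m$. By Pinsker's inequality and the superadditivity of relative entropy with respect to a product measure,
\[
\sum_i\|Q_i-P_i\|_1^2\le2\sum_i\mathrm{KL}(Q_i\|P_i)\le2\,\mathrm{KL}(Q\|P)\le2\log(b/m).
\]
Multiply by $m^2$ and use $m^2\log(1/m)\le m$.\qed
\end{proof}

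We turn to Lemma \ref{lem:cap}. Put $z=(\sum_ja_j-B)/\varepsilon$ and
\[
f_\omega=E_\omega[\phi(z)/\varepsilon],\qquad f=1+f_H+f_L,\qquad \bar a_i=E_La_i .
\]
Then $x_i(a_i)=E_H[\Phi(z)\mid a_i]$ and $x_i'(a_i)=E_H[\phi(z)/\varepsilon\mid a_i]$, and likewise for $y_i$ in state $L$. For $\gamma>0$, call player $i$ \emph{regular} if
\begin{gather*}
E_L|a_i-\bar a_i|\le\gamma,\qquad E_H|x_i(a_i)-X|\le\gamma,\qquad E_L|y_i(a_i)-Y|\le\gamma,\\
E_H|x_i'(a_i)-f_H|\le\gamma f,\qquad E_L|y_i'(a_i)-f_L|\le\gamma f .
\end{gather*}
At most $V/\gamma^2$ players violate the first condition, and $V\le C/g_0^2$ by Lemma \ref{lem:var}. By Lemma \ref{lem:entropy}, with $b=1$ and with $b=1/\varepsilon$, at most $C(1+\log\frac1\varepsilon)/\gamma^2$ players violate one of the others. It remains to show that a regular player satisfies \eqref{eq:cap} when $\gamma$ is small enough in terms of $g_0$, $\delta$ and the signal distributions.

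Let $i$ be regular. By \eqref{eq:compare},
\[
E[\rho x_i(a_i)-y_i(a_i)\mid s_i=\ell]\ge g_0-C\gamma>0 .
\]
By continuity, $\rho x_i(a)>y_i(a)$ for some $a>0$. Thus every type can earn a positive payoff, and no type pledges zero. It follows that almost surely $U'_{i,s_i}(a_i)\ge0$, with equality if $a_i<1$.

Put $J_H=X+\bar a_if_H$ and $J_L=Y+\bar a_if_L$. Since
\[
U'_{i,s}(a)=\rho_s\bigl(x_i(a)+ax_i'(a)\bigr)-\bigl(y_i(a)+ay_i'(a)\bigr),
\]
regularity and \eqref{eq:compare} give, for every $s$,
\[
E\bigl[\,|U'_{i,s}(a_i)-(\rho_sJ_H-J_L)|\ \big|\ s_i=s\bigr]\le C\gamma f .
\]
For $s=\ell$ this yields $\rho J_H-J_L\ge-C\gamma f$. Suppose that some type $s\ne\ell$ pledges less than $1$ with probability above $\delta$. Then $\rho_sJ_H-J_L\le C\gamma f/\delta$. As $\rho_s>\rho$, subtracting gives $J_H\le C\gamma f/\delta$, and then also $J_L\le C\gamma f/\delta$. On the other hand, Lemma \ref{lem:mono} gives
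\[
J_H+J_L\ge X+a_0(f_H+f_L)\ge\min(g_0,a_0)\,f .
\]
For small $\gamma$ this is a contradiction, which proves the first part of \eqref{eq:cap}.

That part implies $P_L(a_i=1)\ge(1-\pi)/2$. Hence $|y_i(1)-Y|\le2\gamma/(1-\pi)$, which is at most $\delta$ for small $\gamma$.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

We suppress the index $n$. If the theorem fails, then along a subsequence $X\to X^*$ and $Y\to Y^*$ with $X^*-Y^*>1-Y_c\ge1-\rho$. Hence
\[
g^*:=\rho X^*-Y^*=(X^*-Y^*)-(1-\rho)X^*>0 .
\]
In particular $Y^*<\rho$, and $V=O(1)$ by Lemma \ref{lem:var}. Apply Lemma \ref{lem:cap} with $g_0=g^*/2$ and with $\delta=\delta_n\to0$ sufficiently slowly. The set $\mathcal G$ of players who satisfy \eqref{eq:cap} then omits only $o(\sqrt n)$ players.

Let $t_i=1-a_i$ and $T=\sum_it_i$. Then $\mathcal E=\{T-\varepsilon Z\le\Delta\}$, and $T-\varepsilon Z$ has bounded variance in both states.

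\medskip\noindent\textbf{Step 1. Type $\ell$ absorbs the slack.}
By Cauchy--Schwarz, $(E_Lt_i)^2\le P_L(t_i>0)E_Lt_i^2$, so $\Var_L(t_i)\ge P_L(t_i=0)E_Lt_i^2$. For $i\in\mathcal G$ we have $P_L(t_i=0)\ge(1-\pi)/2$. Therefore $\sum_{i\in\mathcal G}E_\omega t_i^2=O(1)$ in both states.

Put $d_i=E[t_i\mid s_i=\ell]$ and $D=\sum_{i\in\mathcal G}d_i$. Cauchy--Schwarz now gives $D=O(\sqrt n)$ and
\[
\sum_{i\in\mathcal G}E_\omega[t_i\mathbf 1_{s_i\ne\ell}]\le\sum_{i\in\mathcal G}\sqrt{\delta\,E_\omega t_i^2}=o(\sqrt n).
\]
The players outside $\mathcal G$ withhold $o(\sqrt n)$ in total, so
\begin{equation}\label{eq:means}
E_LT=\pi D+o(\sqrt n),\qquad E_HT=\rho\pi D+o(\sqrt n).
\end{equation}
Since $Y^*<1$, Chebyshev's inequality gives $\Delta\le E_LT+O(1)=O(\sqrt n)$. If $c=\infty$ this is a contradiction. From now on $c<\infty$, and
\begin{equation}\label{eq:D}
D\ge(c/\pi-o(1))\sqrt n .
\end{equation}

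\medskip\noindent\textbf{Step 2. Withholding requires influence.}
Define
\[
\beta_i=P_L(\mathcal E\mid s_i\ne\ell)-P_L(\mathcal E\mid s_i=\ell).
\]
Let $a$ and $a'$ be independent, with the laws of $a_i$ in state $L$ given $s_i=\ell$ and given $s_i\ne\ell$, respectively. Then $\beta_i=E[y_i(a')-y_i(a)]$. By Lemma \ref{lem:mono}, $a\le a'$ almost surely, so $\beta_i\ge0$ for all $i$. For $i\in\mathcal G$, restrict the expectation to $\{a'=1\}$ and use Lemma \ref{lem:ic} and \eqref{eq:cap}:
\[
\beta_i\ge(1-\delta)E[y_i(1)-y_i(a)]\ge(1-\delta)\,d_i\,(\rho X-Y-\delta).
\]
Together with \eqref{eq:D}, this gives $\sum_i\beta_i\ge(g^*c/\pi-o(1))\sqrt n$.

\medskip\noindent\textbf{Step 3. Influence is limited.}
Let $\Lambda=\sum_i(\pi-\mathbf 1_{s_i=\ell})/\sqrt{n\pi(1-\pi)}$. By Step 2,
\[
E_L[\Lambda\mathbf 1_{\mathcal E}]=\sqrt{\frac{\pi(1-\pi)}n}\sum_i\beta_i\ge\tau g^*-o(1).
\]
In state $L$ the variable $\Lambda$ has variance one and converges in law to a standard normal. Hence, for every real $u$,
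\[
E_L[\Lambda\mathbf 1_{\mathcal E}]\le uY+E_L(\Lambda-u)^+\longrightarrow uY^*+\phi(u)-u\Phi(-u).
\]
Choose $u$ with $\Phi(-u)=Y^*$, or let $u\to\infty$ if $Y^*=0$. We obtain
\begin{equation}\label{eq:key}
0<\tau(\rho X^*-Y^*)\le I(Y^*).
\end{equation}

\medskip\noindent\textbf{Step 4. Conclusion.}
By \eqref{eq:key}, $Y^*>0$, so Chebyshev's inequality gives $E_LT\le\Delta+O(1)$. By \eqref{eq:means}, $\Delta-E_HT\ge(1-\rho)\Delta-o(\sqrt n)\to\infty$, and so $X^*=1$. Now \eqref{eq:key} and \eqref{eq:level} imply $Y^*\ge Y_c$. This contradicts $X^*-Y^*>1-Y_c$.\qed

\subsection{Proof of Theorem \ref{thm:attain}}

Let $w_c=\tau\Phi^{-1}(Y_c)$ if $c>0$, and let $w_0=0$. Put
\[
m=\Delta-w_c,\qquad\eta=\frac m{\pi(n-1)},\qquad\alpha=1-\eta .
\]
Then $\eta\to0$. If $c>0$ then $m\to\infty$, and if $c=0$ then $m\ge1$. Let type $\ell$ pledge $\alpha$ and let all other types pledge $1$.

Fix a player, whose index we omit, and let $K$ be the number of her opponents with signal $\ell$. Define
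\[
W=\eta K-\varepsilon Z-m,\qquad F_\omega(w)=P_\omega(W\le w),\qquad g=\rho F_H-F_L ,
\]
and $\Psi(w)=e^{w/\alpha}g(w)$. In state $L$, $W$ converges in law to $N(0,\tau^2)$ if $c>0$, and to $0$ if $c=0$. In state $H$ it has mean $-(1-\rho)m$ and variance $o(m^2)$. Hence $F_H(w)\to1$ uniformly over $w\ge-(1-\rho)m/2$.

\medskip\noindent\textbf{Step 1. The goal.}
We claim that for large $n$ the function $\Psi$ has a global maximizer $w^*$ with $g(w^*)>0$, and that
\begin{equation}\label{eq:loc}
w^*\to w_c,\qquad F_H(w^*)\to1,\qquad F_L(w^*)\to Y_c .
\end{equation}
Note that $\Psi$ is continuous, that $\Psi(w)\le e^w$ for $w\le0$, and that $\Psi(w)<0$ whenever $F_L(w)>\rho$.

Suppose $c>0$. Then $\Psi$ converges locally uniformly to $e^w(\rho-\Phi(w/\tau))$, which has a positive maximum. By the bounds just noted, maximizers of $\Psi$ exist and stay in a bounded set. Their limit points maximize the limit function. Its critical points satisfy $\Phi(w/\tau)+\phi(w/\tau)/\tau=\rho$, and by \eqref{eq:Yc} the only one is $w_c$. This proves the claim.

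Suppose $c=0$. For every small fixed $\zeta>0$ we have $g(-\zeta)\to\rho$, and $g<0$ on $[\zeta,\infty)$ for large $n$. So maximizers exist, $\limsup w^*\le0$ and $\liminf\Psi(w^*)\ge\rho$. Since $g\le\rho$, this forces $w^*\to0$ and $g(w^*)\to\rho$, which again proves the claim.

Set $B'=n-m-w^*-\eta$. By \eqref{eq:loc}, $B'-B\to0$. With this goal,
\[
x(a)=F_H(w^*+a-\alpha),\qquad y(a)=F_L(w^*+a-\alpha).
\]
Conditioning on $Z$ gives $y(1)-y(\alpha)\le\max_kP_L(K=k)\to0$. Hence $x\to1$ and $y\to Y_c$ uniformly on $[\alpha,1]$, so $X\to1$ and $Y\to Y_c$.

\medskip\noindent\textbf{Step 2. Type $\ell$.}
For every $a\in[0,1]$, the choice of $w^*$ and the inequality $ue^{1-u}\le1$ give
\[
U_\ell(a)=a\,g(w^*+a-\alpha)\le a\,e^{1-a/\alpha}g(w^*)\le\alpha g(w^*)=U_\ell(\alpha).
\]

\medskip\noindent\textbf{Step 3. Types $s\ne\ell$.}
By Step 2 and \eqref{eq:U}, $U_s(a)\le U_s(\alpha)$ for $a\le\alpha$. It remains to consider $a=1-t$ with $0<t\le\eta$. All estimates below are uniform in $t$. We have
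\begin{equation}\label{eq:high}
U_s(1)-U_s(1-t)\ge t\bigl(\rho_s-Y_c-o(1)\bigr)-\bigl(y(1)-y(1-t)\bigr).
\end{equation}
For integers $k$, write $H_k=P_H(K=k)$, $L_k=P_L(K=k)$ and
\[
r_k=\Pr(w^*-t<\eta k-\varepsilon Z-m\le w^*).
\]
Then $y(1)-y(1-t)=\sum_kL_{k+1}r_k$. The maximality of $w^*$ gives
\begin{align}
\sum_k(L_k-\rho H_k)r_k&=g(w^*-t)-g(w^*)\notag\\
&\le(e^{t/\alpha}-1)g(w^*)=t\bigl(\rho-Y_c+o(1)\bigr).\label{eq:opt}
\end{align}
To compare these two sums, fix a small $\zeta>0$ and put $k_0=(1-\zeta)\pi(n-1)$.

If $k<k_0$, the event defining $r_k$ requires $-\varepsilon Z$ to lie in an interval of length $t$ to the right of $\zeta m+w^*-\eta$. For large $n$ this number is at least $\zeta/2$. Hence $r_k\le t\,\phi(\zeta/(2\varepsilon))/\varepsilon=o(t)$, uniformly in $k<k_0$.

If $k_0\le k\le n-1$, then
\[
\frac{L_{k+1}}{L_k}=\frac{(n-1-k)\pi}{(k+1)(1-\pi)}\le1+C\zeta,\qquad
\frac{H_k}{L_k}=\rho^k\Bigl(\frac{1-\rho\pi}{1-\pi}\Bigr)^{n-1-k}.
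\]
The last expression decreases in $k$. At $k=\pi(n-1)$ its logarithm is $-(n-1)$ times the relative entropy of a Bernoulli$(\pi)$ law with respect to a Bernoulli$(\rho\pi)$ law, which is positive. So, for small $\zeta$, $H_k/L_k\to0$ uniformly over $k\ge k_0$.

Combining the two ranges with \eqref{eq:opt}, we get
\begin{align*}
y(1)-y(1-t)&\le(1+C\zeta+o(1))\sum_{k\ge k_0}(L_k-\rho H_k)r_k+o(t)\\
&\le t\bigl(\rho-Y_c+C\zeta+o(1)\bigr).
\end{align*}
Choose $\zeta$ so that also $C\zeta<\min_{s\ne\ell}(\rho_s-\rho)$. Then the right side of \eqref{eq:high} is positive for large $n$, and the pledge $1$ is optimal.\qed

\subsection{Proof of Theorem \ref{thm:menu}}

\textbf{Part (a).} Let $r=1-X+Y=2(1-\theta)$. The two states have the same null events, so $r>0$. We may assume $r\le1/16$.

Let $\underline a_i$ be the smallest pledge that player $i$ makes with positive probability, and let $\mathcal A_i=\{a_i>\underline a_i\}$. Every pledge $a>\underline a_i$ satisfies $a-\underline a_i\ge1/M$, so Lemma \ref{lem:ic} gives $\rho x_i(a)\le(M+1)y_i(a)$. Also $P_H(a_i=a)\le\bar\rho P_L(a_i=a)$. With $b=2\bar\rho/\rho$ we obtain
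\begin{equation}\label{eq:Ai}
P_H(\mathcal E\cap\mathcal A_i)\le bM\,P_L(\mathcal E\cap\mathcal A_i).
\end{equation}
If $P_H(\mathcal A_i)>\frac12$ for some $i$, then $\frac12-r\le bMr$ and we are done.

Otherwise let $N=\sum_i\mathbf 1_{\mathcal A_i}$ and $\mu=E_HN$. When $N=0$ the total pledge takes its smallest possible value. Since $Y<1$, the campaign then fails. Hence $r\ge P_H(N=0)\ge e^{-2\mu}$, which gives $\log(1/r)\le2\mu$ and $\mu\ge1$. By independence, $E_HN^2\le\mu^2+\mu\le2\mu^2$. Cauchy--Schwarz then gives $E_H[N\mathbf 1_{\mathcal E}]\ge\mu-\mu\sqrt{2r}\ge\mu/2$. Summing \eqref{eq:Ai} over $i$,
\[
E_L[N\mathbf 1_{\mathcal E}]\ge\frac\mu{2bM}.
\]
For the opposite direction, put $u=E_L[e^N]/r\ge1$ and note that $N\le\log u+e^N/u$. By independence, $\log E_Le^N\le(e-1)E_LN\le2\mu/\rho$. Therefore
\[
E_L[N\mathbf 1_{\mathcal E}]\le Y\log u+r\le r\Bigl(\frac{2\mu}\rho+\log\frac1r+1\Bigr)\le r\mu\Bigl(\frac2\rho+3\Bigr).
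\]
The two bounds give $r\ge1/(CM)$.

\medskip\noindent\textbf{Part (b).} Let $h(\beta)=\beta-1-\log\beta$. Fix $\beta_2\in(1,1/\rho)$, put $\kappa=2/\min\{h(\beta_2),h(\rho\beta_2)\}$, and fix $\beta_1\in(1,\beta_2)$ with $\kappa h(\beta_1)\le\frac12$. Set
\[
k=\lceil\kappa\log M\rceil,\qquad B=n-k/M .
\]
For $\beta\in[\beta_1,\beta_2]$, let type $\ell$ pledge $1-1/M$ with probability $\beta k/(\pi n)$, and $1$ otherwise. All other types pledge $1$.

Let $K$ be the number of a player's opponents who pledge less than $1$, and put
\begin{gather*}
H_j=P_H(K=j),\qquad L_j=P_L(K=j),\\
b_j=L_j-\rho H_j,\qquad g_j=\rho P_H(K\le j)-P_L(K\le j).
\end{gather*}
Then $g_{j-1}=g_j+b_j$ and $U_\ell(1-j/M)=(1-j/M)g_{k-j}$. Type $\ell$ is indifferent between her two pledges exactly when
\begin{equation}\label{eq:indiff}
g_k=(M-1)b_k .
\end{equation}

For fixed $M$ and $n\to\infty$, $K$ converges in law, uniformly in $\beta$, to a Poisson variable with mean $\beta k$ in state $L$ and $\rho\beta k$ in state $H$. Let $\Pi$ be Poisson with mean $\lambda k$. The Chernoff bound gives $\Pr(\Pi\le k)\le e^{-kh(\lambda)}$ if $\lambda>1$, and $\Pr(\Pi\ge k)\le e^{-kh(\lambda)}$ if $\lambda<1$. Stirling's formula gives $\Pr(\Pi=k)\ge e^{-kh(\lambda)}/(3\sqrt k)$. Hence, for large $M$ and then large $n$:
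\begin{itemize}
\item for all $\beta$, $P_H(K\ge k)\le2M^{-2}$, and $L_{j-1}\le\beta_1^{-1/2}L_j$ for $j\le k$;
\item at $\beta=\beta_1$, $L_k\ge M^{-2/3}$, so $(M-1)b_k>1>g_k$;
\item at $\beta=\beta_2$, $P_L(K\le k)\le2M^{-2}$, so $g_k\ge\rho-4M^{-2}>(M-1)b_k$.
\end{itemize}
By continuity, some $\beta\in(\beta_1,\beta_2)$ satisfies \eqref{eq:indiff}. Fix this $\beta$.

The ratio $H_j/L_j$ is strictly decreasing in $j$. If $b_k\le0$, then $b_j<0$ for $0\le j<k$, so $g_k>0$, contrary to \eqref{eq:indiff}. Thus $b_k>0$. Both factors in $b_j=L_j(1-\rho H_j/L_j)$ increase on $0\le j\le k$, and the first is positive. It follows that $b_j\le b_k$ for all integers $j\le k$. For $0\le j\le M$ we therefore have
\begin{align*}
M\,U_\ell(1-j/M)&\le(M-j)(M-1+j)\,b_k\\
&=\bigl(M(M-1)-j(j-1)\bigr)b_k\le M\,U_\ell(1).
\end{align*}
So both pledges of type $\ell$ are optimal. By \eqref{eq:U}, the pledge $1$ is optimal for every other type, and the profile is an equilibrium.

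Finally, $1-X\le P_H(K\ge k)\le2M^{-2}$. Summing a geometric series and using \eqref{eq:indiff},
\[
Y\le P_L(K\le k)\le CL_k=C(b_k+\rho H_k)\le C\Bigl(\frac1{M-1}+\frac2{M^2}\Bigr).
\]
Hence $1-\theta\le C_2/M$.\qed

\subsection{Proof of Proposition \ref{prop:exact}}

Take $M\ge n$ with $\alpha M$ an integer. Let high types pledge $\alpha$, let low types pledge $\alpha-1/M$, and set $B=\alpha n-\frac{n-1}{2M}$. This profile implements majority rule.

Let $H_k$ and $L_k$ be the probabilities, in the two states, that exactly $k$ opponents have low signals. Type $s$ earns $(\alpha+j/M)G_s(j)$ from the pledge $\alpha+j/M$, where
\[
G_s(j)=\sum_{k\le(n-1)/2+j}(\rho_sH_k-L_k),\qquad\frac{H_k}{L_k}=\Bigl(\frac p{1-p}\Bigr)^{n-1-2k}.
\]
The function $G_s$ does not depend on $M$. The signs of the summands show that it has a unique maximum, which is positive, at $j=0$ for the high type and at $j=-1$ for the low type. For fixed $n$ and large $M$, no deviation with $|j|\le n$ is therefore profitable.

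A deviation with $j<-n$ earns zero. A deviation with $j>n$ guarantees supply, so it earns a negative amount for the low type and at most $\bar\rho-1$ for the high type. By the law of large numbers, the high type's prescribed payoff tends to $\alpha\bar\rho$ as $n\to\infty$. This exceeds $\bar\rho-1$, because $\alpha>\frac{2p-1}p=1-1/\bar\rho$.\qed

\end{document}
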